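# Where solvability ends: the complexity of higher order correlations of consistent polygonal fields on line tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistent polygonal fields of Schreiber and Van Lieshout have closed formulae for the colours at three points, for edge correlations of order two, and for the probability that the contours avoid a line segment. We prove that each of the next cases (four colours, three edge points, two segments) is #P-hard to compute exactly, under Turing reductions. This holds even when all lines have the same activity, supplied with the input and confined to any prescribed open subinterval of $(0,1)$. If at most $w$ lines cross each vertical chord of a rectangular window, all three quantities can be computed in time $2^w$ times a polynomial. Under the Strong Exponential Time Hypothesis, the base $2$ is optimal. Unconditionally, for each $k\ge 3$ and all but finitely many values of the common activity, the four-point colour correlation has rank at least $2^{k-2}$ across a cut met by $k$ lines.

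## 1 Introduction

Few planar Markov fields allow explicit calculation. The polygonal fields of Arak & Surgailis (1989) are an exception, and this has made them attractive as priors for image segmentation (Kluszczyński et al. (2007)). Schreiber & Van Lieshout (2010) constructed discrete counterparts on any locally finite family of lines with no three concurrent, and Van Lieshout (2013) extended the construction to many colours. These fields are consistent in the window, their linear sections are known, and their partition function is a product over lines and nodes.

Schreiber & Van Lieshout (2010, Section 7) point to higher order correlations as a further use of their generalised dynamic representation. In the continuum, Schreiber (2008) gave the edge correlations of orders one and two, together with criteria for factorisation at higher orders. Schreiber (2010) then represented correlations of all orders as expectations over a dual polygonal web. These results leave open whether the correlations can in general be evaluated as explicitly as the partition function. For the discrete fields the question is a precise one, since the tessellation is a finite input and the correlations are rational numbers.

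We show that exact solvability ends at the first cases not covered by elementary formulae. The following are all #P-hard to compute exactly: the colour correlation at four points, the edge correlation at three points, and the probability that the contours avoid two segments. Hardness persists when the lines have at most five directions and a single common activity, which is part of the input. We also determine the exponential cost in terms of the number of lines crossing a vertical chord. Under the Strong Exponential Time Hypothesis, the forward equation of the dynamic representation has the best possible base.

The closest hardness results concern the eight-vertex model, classified on general graphs by Cai & Fu (2017) and on planar graphs by Cai, Fan, Shao & Tang (2026). Our fields have eight-vertex weights, but those theorems do not settle the problem. Their reductions draw arbitrary 4-regular graphs, whose strands may close up or cross repeatedly. Here every strand is a whole chord of the window, it interacts with every chord it meets, and the partition function is known in closed form. A related contrast between solvable and hard observables occurs in dual-unitary circuits (Suzuki et al. (2022)), where the gates may be chosen individually. With a common activity, all our nodes carry the same weights.

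The main task is therefore to make selected nodes behave differently from the rest. For activity close to one the lines almost decouple. We restore the interaction at a selected node by placing $K$ parallel lines on one side of it and, formally, $-K$ lines on the other. Although $K$ is exponentially large, the result can be extrapolated from polynomially many genuine tessellations. Interpolation along the powers of a gadget is a classical tool (Valiant (1979), Vadhan (2001)), but here the gadget has exponential dimension, and we use a truncated Newton series instead. The form of our lower bound in terms of width follows Lokshtanov et al. (2018).

Section 2 recalls the fields and records the low order formulae. Section 3 gives the algorithm and states the main theorem. Bundles of parallel lines are analysed in Section 4 and extrapolated in Section 5. Section 6 completes the reduction, and Section 7 proves an unconditional rank bound. We end with a discussion of what remains open.

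## 2 Consistent polygonal fields and their low order correlations

Throughout, $\mathcal T$ is a finite *regular tessellation*, that is, a finite family of lines no three of which are concurrent. Each line $l$ has an *activity* $\pi_l\in(0,1)$, and we put $p_l=\pi_l/(1+\pi_l)$. Intersection points $n(l_1,l_2)$ are called *nodes*. A *window* is a bounded open convex set $D$ with no node on its boundary and no line of $\mathcal T$ as a supporting line.

An admissible configuration $\gamma$ is a graph in $\overline D$ drawn on the lines of $\mathcal T$, with interior vertices of degree two and boundary vertices of degree one. Its *edges* $e$ are its maximal straight parts, taken without their endpoints. Write $l[e]$ for the line containing $e$, and $l\sim e$ if $l$ crosses $e$. The consistent field has contour law

$$
\mathbb P(\gamma)=\prod_{l\cap D\ne\emptyset}\frac1{1+\pi_l}\;\prod_{e}\Big(\pi_{l[e]}\prod_{l\sim e}(1-\pi_l)\Big)\prod_{n(l_1,l_2)\in D\setminus\gamma}(1-\pi_{l_1}\pi_{l_2}),\tag{1}
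$$

and each of the two colourings $\sigma=\pm1$ with interface $\gamma$ is chosen with probability $1/2$. We use three facts from Theorem 1 of Schreiber & Van Lieshout (2010) and its proof. Formula (1) is a probability law. It is consistent under restriction to smaller windows. Along a line containing no node, the colour changes at the lines $l$ independently, with probabilities $p_l$.

For a point $z$ lying on exactly one line, let $\eta(z)=\mathbf 1\{z\in\gamma\}$. For points $a_i$ off the lines, such points $z_i$, and a set $A$, define the *colour correlation*, the *edge correlation* and the *void probability* by

$$
c(a_1,\dots,a_k)=\mathbb E\prod_i\sigma(a_i),\qquad g(z_1,\dots,z_k)=\mathbb E\prod_i\eta(z_i),\qquad v(A)=\mathbb P(\gamma\cap A=\emptyset).
$$

A *transect* is a segment $ab$ that contains no node and has its endpoints off the lines. With $z$ ranging over its crossings with the lines,

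$$
\sigma(a)\sigma(b)=\prod_z(1-2\eta(z)),\qquad \mathbf 1\{\gamma\cap ab=\emptyset\}=\prod_z(1-\eta(z)).\tag{2}
$$

We are thus led to expectations $\mathbb E\prod_i f_i(\eta(z_i))$ with distinct *observed points* $z_i\in D$. Cut the chords $l\cap D$ at the nodes and the observed points, and call the parts *pieces*. Put

$$
\tau_l=\sqrt{\pi_l}\,(1-\pi_l),\qquad N=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad S_l=\frac1{1+\pi_l}\begin{pmatrix}2\pi_l&-\tau_l\\-\tau_l&-2\pi_l\end{pmatrix},\qquad Z_l=\frac1{1+\pi_l}\begin{pmatrix}1-\pi_l&2\sqrt{\pi_l}\\2\sqrt{\pi_l}&\pi_l-1\end{pmatrix}.
$$

Rows and columns are indexed by the states $0$ (*off*) and $1$ (*on*) of two consecutive pieces of $l$.

**Lemma 1.** *The expectation $\mathbb E\prod_i f_i(\eta(z_i))$ is a sum over all assignments of states to the pieces in which the pieces reaching $\partial D$ are off. Each assignment contributes the product of the corresponding entries of*

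$$
R=I-(1+\pi_{l_1})\,N\otimes S_{l_2}-(1+\pi_{l_2})\,S_{l_1}\otimes N-(1+\pi_{l_1})(1+\pi_{l_2})\,N\otimes N\tag{3}
$$

*at the nodes $n(l_1,l_2)$, and of $f_i((I-Z_l)/2)$ at the observed points $z_i\in l$.*

**Proof.** First label each piece by its indicator of belonging to $\gamma$. Let

$$
P'_l=\begin{pmatrix}\pi_l&0\\0&1\end{pmatrix},\qquad S'_l=\sqrt{\pi_l}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \phi_l=\frac{(1,\sqrt{\pi_l})^T}{\sqrt{1+\pi_l}},\qquad \psi_l=\frac{(\sqrt{\pi_l},-1)^T}{\sqrt{1+\pi_l}}.
$$

Place $\phi_l$ at both ends of each chord, and $I-P'_{l_1}\otimes P'_{l_2}+S'_{l_1}\otimes S'_{l_2}$ at each node. Then

- an empty node has weight $1-\pi_{l_1}\pi_{l_2}$;
- a node passed straight along $l_1$ has weight $1-\pi_{l_2}$, and symmetrically for $l_2$;
- a corner has weight $\sqrt{\pi_{l_1}\pi_{l_2}}$;
- a node of degree one, three or four has weight $0$.

Every edge collects $\sqrt{\pi_{l[e]}}$ from each of its two ends, so the product of the weights is (1). An observed point contributes $\operatorname{diag}(f_i(0),f_i(1))$.

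Summation over the label of a piece is unaffected by an orthogonal change of basis. On the pieces of $l$ use the basis $(\phi_l,\psi_l)$. In it, $S'_l$ becomes $S_l$ and $\operatorname{diag}(1,-1)$ becomes $Z_l$. Since $P'_l=S'_l+(1+\pi_l)\psi_l\psi_l^T$, the node matrix becomes (3). □

This change of basis is a standard device, known as a weak-graph expansion (Nagle (1968)) or a holographic transformation (Valiant (2008)). The states on and off should not be confused with membership of $\gamma$. The on pieces form a graph without V-shaped nodes, as does the web of Schreiber (2010).

The following formulae are elementary. The one for $g$ is the discrete analogue of Theorem 4 in Schreiber (2008).

**Proposition 1.** *The consistent field has the following low order characteristics.*

**Colours:** *Colour correlations of odd order vanish, and $c(a,b)=\prod(1-2p_l)$, the product being over the lines separating $a$ from $b$. This determines the joint law of any three colours.*

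**Edges:** *Let $z\in l$ and $z'\in l'$ be distinct. Then $g(z)=p_l$, and $g(z,z')=p_lp_{l'}$ if $l\neq l'$. If $l=l'$, then*

$$
g(z,z')=p_l^2+p_l(1-p_l)\prod_{l''\sim zz'}\big(1-2(1+\pi_l)p_{l''}\big).
$$

**Voids:** *If $A$ is a window or a transect, then*

$$
v(A)=\prod_{l\cap A\ne\emptyset}(1-p_l)\prod_{n(l_1,l_2)\in A}(1-\pi_{l_1}\pi_{l_2}).
$$

**Proof.** Everything except $g(z,z')$ follows from colour symmetry, the linear sections and (1). Apply Lemma 1 to $(\eta(z)-p_l)(\eta(z')-p_{l'})$. The matrix at $z$ has $(0,0)$ entry zero, and its off-diagonal entries have square $p_l(1-p_l)$. Hence in a non-zero term some piece is on at $z$, and likewise at $z'$.

By (3), if a piece is on at a node, then one of the two lines is on at both sides of that node. The convex hull of the on pieces therefore has no extreme points other than $z$ and $z'$. For $l\ne l'$ this is impossible, so the covariance vanishes. For $l=l'$ all other lines are off, and the on pieces are exactly those between $z$ and $z'$. Their weight is read from (3). □

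## 3 The sweep and the limits of exact computation

An *instance* consists of a finite regular tessellation with its activities, an axis-parallel rectangular window $D$, and points or transects in $D$. All data are rational and written in binary. The *width* of the instance is the largest number of non-vertical lines that cross one vertical chord of $D$. We consider three problems.

**(C4)** Compute $c(a_1,a_2,a_3,a_4)$.

**(E3)** Compute $g(z_1,z_2,z_3)$.

**(V2)** Compute $v(A)$, where $A$ is the union of two transects.

By (2), each of them is covered by Lemma 1. For (C4) we may first move the points slightly within their cells, so that $a_1a_2$ and $a_3a_4$ are transects.

Read from left to right, the sum in Lemma 1 is a product of matrices, which we call the *sweep*. These act on a tensor product with one factor $\mathbb R^2$ for each line crossing the current vertical chord. We write $|x\rangle$ for the basis vector with states $x$, and $|x|$ for the number of lines that are on. The rules are as follows.

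**(S1)** A line enters $D$ in the state $|0\rangle$. When it leaves, $\langle0|$ is applied to it.

**(S2)** At a node or an observed point, the matrix from Lemma 1 is applied to the lines concerned.

**(S3)** A vertical line is treated in one step: it enters, its nodes and observed points are processed from bottom to top, and it leaves.

**Theorem 1.** *Each of the problems* (C4), (E3) *and* (V2) *has the following properties.*

**Upper bound:** *An instance of size $s$ and width $w$ can be solved in time $2^w s^{O(1)}$.*

**Hardness:** *The problem is #P-hard under polynomial-time Turing reductions.*

**Optimality:** *Under the Strong Exponential Time Hypothesis, there is no $\delta\in(0,1)$ for which the problem can be solved in time $(2-\delta)^w s^{O(1)}$.*

*For any fixed non-empty open interval $\mathcal I\subseteq(0,1)$, both lower bounds hold for instances in which all lines have one common activity $\pi\in\mathcal I$, given as part of the input. The lines may moreover be restricted to three directions for* (C4), *four for* (V2) *and five for* (E3).

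The hypothesis, due to Impagliazzo & Paturi (2001), states that for every $\delta\in(0,1)$ there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $O((2-\delta)^n)$.

**Proof of the upper bound.** The sweep consists of polynomially many operations, each acting on one or two tensor factors of a vector of dimension at most $2^{w+1}$. To avoid square roots, use the original labels from the proof of Lemma 1 and conjugate by $\operatorname{diag}(1,\sqrt{\pi_l})$ on each line. After rescaling, lines enter with the vector $(1-p_l,p_l)^T$ and leave with $(1,1)$, and all matrices are rational. This is the forward equation of the dynamic representation. All intermediate numbers have polynomial bit length. □

The lower bounds are proved in Sections 4 to 6.

## 4 Bundles of parallel lines

From now on all lines have the same activity $\pi=1-\varepsilon$. Put $\rho=1-2\varepsilon$ and $\tau=\varepsilon\sqrt\pi$. In the basis $|00\rangle,|01\rangle,|10\rangle,|11\rangle$, formula (3) reads

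$$
R=\begin{pmatrix}1&0&0&0\\0&-\rho&0&\tau\\0&0&-\rho&\tau\\0&\tau&\tau&1-\varepsilon^2\end{pmatrix}.\tag{4}
$$

Thus at most one line changes state at a node, and a change has weight $\tau$. Define

$$
R_0=\operatorname{diag}(1,-1,-1,1),\qquad G=|11\rangle\big(\langle01|+\langle10|\big),\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Sigma|x\rangle=(-1)^{|x|}|x\rangle .
$$

Then $R=R_0+O(\varepsilon)$ and $Z_l=X+O(\varepsilon)$. Here and below, norms are Euclidean operator norms and implied constants are absolute. The matrix $G$ lets a line that is on switch the other line on, and $G^T$ lets it switch the other line off.

Let $w\ge4$ bound the width, and assume $\varepsilon\le2^{-8w}$. Choose an even integer $K$ with $K\le\log\tau/\log\rho\le K+4$. Since $\varepsilon^2\le\tau\le\varepsilon$ and $-\log\rho\ge2\varepsilon$, we have

$$
\rho^{K+4}\le\tau\le\rho^K,\qquad K\le\varepsilon^{-1}\log(1/\varepsilon).\tag{5}
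$$

Consider a vertical line carrying no observed point, and let $V$ be its matrix in (S3). A *bundle* of $j$ consecutive vertical lines then has matrix $V^j$. The next lemma also uses negative powers.

**Lemma 2.** *The matrix $V$ is symmetric and satisfies $\|V-\Sigma\|\le3w\varepsilon$. In particular, it is invertible. If $V_-$ and $V_+$ belong to vertical lines immediately to the left and to the right of a node, then*

$$
V_+^{-K}RV_-^{K}=R_0+G+O(8^w\sqrt\varepsilon),\qquad V_+^{K}RV_-^{-K}=R_0+G^T+O(8^w\sqrt\varepsilon).\tag{6}
$$

**Proof.** The entries of (3) are symmetric in the two pieces of each line separately, so $V$ is symmetric.

The term in which the vertical line stays off is the diagonal matrix $\Theta$ given by $\Theta|x\rangle=(-\rho)^{|x|}|x\rangle$. Write $V=\Theta+W$. An entry $W(x,x')$ is a sum of at most $2^w$ terms. In each term the vertical line changes state at least twice, and $d(x,x')$ other lines change state, where $d$ is the Hamming distance. By (4), in a non-zero term these changes occur at distinct nodes. All entries of (4) have modulus at most one, so

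$$
|W(x,x')|\le2^w\tau^{\,2+d(x,x')}.
$$

Conjugation by $\Theta^j$ multiplies the modulus of this entry by at most $\rho^{-|j|d(x,x')}$. Hence, by (5),

$$
\|\Theta^jW\Theta^{-j}\|\le4^w\varepsilon^2\qquad(|j|\le K).\tag{7}
$$

Taking $j=0$ and using $\|\Theta-\Sigma\|\le2w\varepsilon$ gives the bound on $\|V-\Sigma\|$.

Put $U_j=V^j\Theta^{-j}$. Then $U_0=I$ and $U_{j+1}=U_jY_j$ for every integer $j$, where

$$
Y_j=\Theta^jV\Theta^{-j-1}=I+(\Theta^jW\Theta^{-j})\Theta^{-1}.
$$

Since $\|\Theta^{-1}\|\le2^w$, inequality (7) gives $\|Y_j^{\pm1}-I\|\le2\cdot8^w\varepsilon^2$ for $|j|\le K$. Each of $U_K$, $U_{-K}$ and their inverses is a product of $K$ such factors. By (5) we have $K\varepsilon^2\le\sqrt\varepsilon$, so each is within

$$
\exp(2\cdot8^wK\varepsilon^2)-1\le4\cdot8^w\sqrt\varepsilon
$$

of the identity.

The lines defining $V_-$ and $V_+$ cross the same set of lines, so they have the same $\Theta$. For $j=\pm K$ we obtain, in the obvious notation,

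$$
V_+^{j}RV_-^{-j}=U_j^+\,\big(\Theta^jR\,\Theta^{-j}\big)\,(U_j^-)^{-1}.
$$

As $j$ is even, the middle factor equals $R_0+\tau\rho^{j}G+\tau\rho^{-j}G^T+O(\varepsilon)$. Finally, (5) gives $\tau\rho^{-K}\in[\rho^4,1]$, while $\tau\rho^K\le\varepsilon$. This proves (6). □

One more vertical line on each side conjugates the limits in (6) by $\Sigma$, which reverses the signs of $G$ and $G^T$. Since $R_0G=G$ and $R_0G^T=-G^T$, all four matrices

$$
R_0(I+tG)\quad\text{(a \emph{branch} of sign }t),\qquad R_0(I+tG^T)\quad\text{(a \emph{merge} of sign }t),\qquad t=\pm1,\tag{8}
$$

are obtained with error $O(8^w\sqrt\varepsilon)$.

## 5 Extrapolation to a negative number of lines

The products in (6) do not correspond to any tessellation. We now recover them from products that do.

**Lemma 3.** *Let $Q(k_1,k_2)$ be a scalar given by a product of $m$ matrices of dimensions at most $2^w$. Suppose that each factor is either a fixed matrix of norm at most $2$, or a power $V^{2k_1}$ or $V^{2k_2}$ of the matrix of some vertical line as in Lemma 2. Let $\varepsilon=2^{-b}$, with $b\ge 8w$ an integer and $56wm\varepsilon\le1$, and put $r=58wmb$. Then*

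$$
\Big|\,Q(K/2,-K/2)-\sum_{i+j\le r}\binom{K/2}{i}\binom{-K/2}{j}\Delta_1^i\Delta_2^jQ(0,0)\Big|\le\varepsilon,\tag{9}
$$

*where $\Delta_1,\Delta_2$ are the forward differences in the two variables.*

**Proof.** Insert the spectral decomposition of each $V^2$ into rank-one orthogonal projections. For all integers $k_1,k_2$ this gives

$$
Q(k_1,k_2)=\sum_\nu q_\nu\lambda_\nu^{k_1}\mu_\nu^{k_2},\qquad\sum_\nu|q_\nu|\le2^{wm}.
$$

By Lemma 2, the eigenvalues of $V^2$ lie within $7w\varepsilon$ of $1$. Each $\lambda_\nu$ and $\mu_\nu$ is a product of at most $m$ of them, and so lies within $h=14wm\varepsilon\le1/4$ of $1$.

For the function $\lambda^{k_1}\mu^{k_2}$, the difference $\Delta_1^i\Delta_2^j$ at the origin equals $(\lambda-1)^i(\mu-1)^j$. The sum in (9) is then a truncated product of two binomial series. Since $\big|\binom{\pm K/2}{i}\big|\le\binom{K/2+i-1}{i}$, the remainder is at most

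$$
\sum_{u>r}\binom{K+u-1}{u}h^u\le2^{-r}(1-2h)^{-K}\le2^{-r}e^{4hK}\le2^{-r}\varepsilon^{-56wm},
$$

where the last step uses (5). The total error is at most $2^{wm-2wmb}\le\varepsilon$. □

A *skeleton* consists of a regular tessellation with a rectangular window and finitely many observed points on non-vertical lines, all rational. Each observed point carries one of the functions $1-2\eta$ and $1-\eta$. In addition, some nodes of pairs of non-vertical lines are *selected* and labelled by one of the matrices (8). We require that no other node in $D$, observed point or chord endpoint has the abscissa of a selected node.

The *ideal value* $Q^*$ of the skeleton is the result of its sweep after the following replacements:

- the matrix of each selected node is replaced by its label;
- the matrix of each vertical line is replaced by $\Sigma$;
- $R$ is replaced by $R_0$ at all remaining nodes;
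- $Z_l$ is replaced by $X$ at the observed points.

**Proposition 2.** *The ideal value of a skeleton can be computed exactly in polynomial time, given an oracle for the true expectation of its observable. The oracle is called only on regular tessellations obtained by adding vertical lines near the selected nodes, with a common rational activity in $\mathcal I$.*

**Proof.** At each branch insert $2k_1$ vertical lines immediately to the left of the node and $2k_2$ immediately to the right. At each merge interchange these two numbers. Add one more line on each side where the sign requires it. The new lines are placed so close to the node that no other step of the sweep intervenes, and they avoid the abscissae of all existing nodes. They can be given coordinates of polynomial bit length. The tessellation stays regular, and its width is unchanged.

Let $Q(k_1,k_2)$ be the true expectation at activity $1-\varepsilon$. Its sweep has the form required in Lemma 3, with $m$ polynomial in the size of the skeleton. In the product $Q(K/2,-K/2)$, group each selected node with the lines inserted around it. By Lemma 2 and (8), every resulting factor is within $O(8^w\sqrt\varepsilon)$ of its ideal counterpart. The ideal factors have norm at most $3$. Take $b=C(m+w)$ for a large absolute integer $C$. Then all factors have norm at most $4$, the hypotheses of Lemma 3 hold, and

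$$
|Q(K/2,-K/2)-Q^*|=O\big(m4^m8^w\sqrt\varepsilon\big).\tag{10}
$$

For $C$ large enough, the errors in (9) and (10) add up to less than $2^{-m-1}$. Since $2^mQ^*$ is an integer, $Q^*$ is found by rounding the sum in (9).

That sum is an integer combination of the values $Q(i,j)$ with $i,j\ge0$ and $i+j\le r$. These come from tessellations of polynomial size. The integer $K$ has $O(b)$ bits and is found by approximating $\log\tau/\log\rho$ to within $1/2$. Thus the coefficients can be computed in polynomial time.

It remains to move the activity into $\mathcal I$. For each tessellation used, (1) shows that $(1+\pi)^{|\mathcal T|}$ times the expectation is a polynomial in $\pi$ of degree $O(|\mathcal T|^2)$. Interpolate it exactly from equally spaced rational points of $\mathcal I$, and evaluate it at $1-\varepsilon$. □

## 6 Counting satisfying assignments

We construct skeletons whose ideal values count the solutions of a Boolean formula. All matrices in this section are ideal ones.

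Suppose that lines numbered $0,1,\dots,n+1$ from bottom to top, called *rails*, pass through a vertical strip without meeting there. Rails $1,\dots,n$ are *inner*. A *rung* is a line of large positive slope that crosses $D$ from bottom to top within the strip. Each rung is followed by one vertical line, placed beyond its exit from $D$.

The factors $R_0$ along a rung contribute $\Sigma$ on the rails, which the vertical line cancels. They also contribute $-1$ for each piece of the rung that is on. The rung enters and leaves in the off state. We use three kinds of rungs, and subscripts on matrices indicate the rail acted upon.

**(R1)** Select a branch of sign $t$ on rail $i$ and a merge of sign $t'$ on rail $j$, where $0\le i<j\le n$. Either the rung stays off, or it is on exactly from rail $i$ to rail $j$. The latter requires both rails to be on and changes neither. The resulting operator is $I+tt'(-1)^{j-i}N_iN_j$. Hence both operators $I\pm N_iN_j$ are available.

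**(R2)** Select branches of signs $t,t'$ on rail $0$ and on an inner rail $i$, and a merge of sign $t''$ on rail $n+1$. Suppose that both outer rails are on. Put $\alpha=tt''(-1)^{n+1}$ and $\beta=t't''(-1)^{n+1-i}$. There are three possibilities:

- the rung stays off, contributing $I$;
- it is on from rail $0$ to rail $n+1$, contributing $\alpha(I+t'|1\rangle\langle0|)$ on rail $i$;
- it is on from rail $i$ to rail $n+1$, contributing $\beta N$ on rail $i$.

With $\zeta=\alpha t'$, the operator on rail $i$ is therefore

$$
L(\alpha,\beta,\zeta)=\begin{pmatrix}1+\alpha&0\\ \zeta&1+\alpha+\beta\end{pmatrix},
$$

and the three signs $\alpha,\beta,\zeta$ can be chosen freely.

**(R3)** Proceed as in (R2), but with a merge on rail $i$. The second contribution becomes $\alpha(I+t'|0\rangle\langle1|)$. The third now comes from a rung that is on from rail $0$ to rail $i$, with $\beta=tt'(-1)^i$. We obtain all the transposes $L(\alpha,\beta,\zeta)^T$.

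Two further properties will be needed. First, no rung changes the state of an outer rail, whatever the input, because the rung is off below rail $0$ and above rail $n+1$. Second, if rails $1,\dots,n+1$ are all off, each rung acts as the identity, because once switched on it could not be switched off.

With both outer rails on, the following operators are available on any inner rail:

$$
A=L(-1,1,1)=|1\rangle\big(\langle0|+\langle1|\big),\qquad A^T=\big(|0\rangle+|1\rangle\big)\langle1|,\qquad B=L(-1,-1,1)^T=\big(|0\rangle-|1\rangle\big)\langle1|.
$$

So is $H=I+N$, by (R1) with rail $0$. Since

$$
H\,L(1,-1,1)=2\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad L(1,-1,-1)^TH=2\begin{pmatrix}1&-1\\0&1\end{pmatrix},
$$

six rungs give

$$
J=8\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}=8\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

This provides negation: for $1\le i<n$,

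$$
J_i(I-N_iN_n)J_i=-64\,\big(I-(I-N_i)N_n\big).\tag{11}
$$

**Lemma 4.** *Let $\mathcal F$ be a formula in conjunctive normal form with $n-1$ variables, $\#\mathcal F$ satisfying assignments and $q$ occurrences of negated variables. Put $M=(-64)^q\,\#\mathcal F$. One can construct in polynomial time a sequence of rungs which, when both outer rails are on, maps every basis state of the inner rails to $M\sum_{x\in\{0,1\}^n}|x\rangle$.*

**Proof.** Apply $A$ to all inner rails, and then $A^T$ to rails $1,\dots,n-1$. The state becomes $\sum_u|u,1\rangle$, where $u$ ranges over all truth assignments.

For each clause, apply $B$ to rail $n$. Next apply $I-N_iN_n$ for each of its positive literals $u_i$, and (11) for each of its negated literals. Finally apply $A$ to rail $n$. Write $\ell(u)\in\{0,1\}$ for the value of a literal. Apart from the factors $-64$, these steps multiply $|u,1\rangle$ by

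$$
\sum_{y\in\{0,1\}}(-1)^y\prod_{\ell}\big(1-y\,\ell(u)\big)=1-\prod_\ell\big(1-\ell(u)\big),
$$

which is the indicator that $u$ satisfies the clause.

After the last clause, apply $A$ to rails $1,\dots,n-1$. This gives $M|1\cdots1\rangle$. Then apply $A^T$ to all inner rails. □

**Proof of the lower bounds in Theorem 1.** Take $D=(-2,n+3)\times(-3,n+4)$, and let rail $i$ be the line $y=i$ for $0\le i\le n$. Give the rungs of Lemma 4 one common slope, so large that they fit, with their vertical lines, into disjoint strips within $n+1<x<n+2$. The top rail and the observation depend on the problem.

*Four colours.* Let rail $n+1$ be $y=n+1$. Take the transects

$$
a_1a_2=\{-1\}\times[-\tfrac12,n+3],\qquad a_3a_4=\{n+\tfrac52\}\times[-\tfrac12,n+3],
$$

and observe $1-2\eta$ at their crossings with the rails. By (2), the true expectation is $c(a_1,a_2,a_3,a_4)$. In the ideal sweep, the first transect switches all rails on. The second, followed by the exit from $D$, extracts the coefficient of the state with all rails on. Thus $Q^*=M$.

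*Two transects.* Let rail $n+1$ be the line $y=x$, which lies above the other rails in the region of the rungs. Select its node with rail $0$, at the origin, as a branch of sign $+1$. Observe $1-\eta$ along $\{-1\}\times[-\frac12,\frac12]$, which meets only rail $0$, and along $a_3a_4$, which meets all $n+2$ rails. The true expectation is the void probability of these two transects.

Every observed point has ideal matrix $(I+X)/2$, all of whose entries are $1/2$. There are three contributions to $2^{n+3}Q^*$:

- rail $0$ stays off at the first transect; everything then stays off up to the second transect, which gives $1$;
- rail $0$ is switched on but rail $n+1$ is not; the origin has weight $-1$ and the rungs act as the identity, which gives $-1$;
- both outer rails are switched on; by Lemma 4, this gives $\pm2^nM$.

Hence $Q^*=\pm M/8$.

*Three edge points.* Keep the rail $y=x$ and the branch at the origin. In one further strip after the last rung, add a *closing line* of large negative slope that crosses $D$ from top to bottom. Select a branch where it meets rail $n+1$ and a merge where it meets rail $0$, both of sign $+1$. Observe $1-2\eta$ at

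$$
z_1=(-1,0),\qquad z_2=(n+\tfrac52,\,n+\tfrac52),
$$

and at the point $z_3$ of the closing line with ordinate $-1$.

In the ideal sweep, rail $0$ is switched on at $z_1$. Every line must leave $D$ in the off state, so in a non-zero term

- rail $n+1$ is on just before $z_2$, and hence was switched on at the origin;
- the closing line is on just before $z_3$, and hence was switched on at rail $n+1$;
- rail $0$ is switched off at its node with the closing line;
- all inner rails are off after the last rung.

Lemma 4 gives $Q^*=\pm M$. The three observed points lie on distinct lines. By Proposition 1, with $p=\pi/(1+\pi)$, the true expectation is

$$
1-6p+12p^2-8g(z_1,z_2,z_3),
$$

so an oracle for (E3) supplies it.

All three skeletons are regular. Indeed, every node on a rail lies in $D$, where by construction no three lines meet. A triple point off the rails would involve a rung, the closing line and a vertical line, and is avoided by the choice of the vertical abscissae. Including the vertical one, the numbers of directions are three, four and five respectively. Every vertical chord meets the $n+2$ rails and at most one other non-vertical line, so the width is $n+3$. The transects are vertical, so the lines added in Proposition 2 do not meet them.

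By Proposition 2, polynomially many calls to any one of the three problems, on instances of polynomial size and width $n+3$, determine $|M|$ and hence $\#\mathcal F$. Counting satisfying assignments is #P-complete (Valiant (1979)), which proves **Hardness**.

The width exceeds the number of variables by four. An algorithm with running time $(2-\delta)^ws^{O(1)}$ would therefore decide satisfiability of any such $\mathcal F$ in time $(2-\delta)^{n}|\mathcal F|^{O(1)}$, whatever the length of its clauses. This proves **Optimality**. □

## 7 An unconditional bound on product formulae

Each formula of Proposition 1 is a sum of at most two products of factors attached to lines and nodes. Such an expression separates the left part of the tessellation from the right part in at most two terms. For four colours, exponentially many terms are needed, and this requires no complexity assumption.

Let $a_1,\dots,a_4$ be the corners of an axis-parallel rectangle crossed by a family $\mathcal H$ of $k\ge3$ horizontal lines. Let $\mathcal L$ and $\mathcal R$ range over the finite families of lines that cross the left and the right half of the rectangle, respectively, from bottom to top, with $\mathcal H\cup\mathcal L\cup\mathcal R$ regular. Write $c_\pi(\mathcal L,\mathcal R)$ for $c(a_1,\dots,a_4)$ on this tessellation at common activity $\pi$.

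**Theorem 2.** *For each $k\ge3$ and all but finitely many $\pi\in(0,1)$, every identity*

$$
c_\pi(\mathcal L,\mathcal R)=\sum_{j=1}^{r}f_j(\mathcal L)\,f'_j(\mathcal R)
$$

*valid for all such $\mathcal L,\mathcal R$ has $r\ge2^{k-2}$. An identity with $r=2^k$ exists for every $\pi$.*

**Proof.** For the second statement, split the sweep at the middle of the rectangle.

For the first, use $\mathcal H$ as rails, with $n=k-2$, and observe the vertical sides of the rectangle as in the reduction for (C4). For $S,S'\subseteq\{1,\dots,n\}$, place rungs applying $J$ to the rails of $S$ in the left half, and rungs applying $J$ to the rails of $S'$ in the right half. Use one slope throughout, so that any left part can be combined with any right part. The ideal value is $(-64)^{|S|}$ if $S=S'$ and zero otherwise. By (10), for small $\varepsilon$ the $2^n\times2^n$ matrix of the values $Q_{S,S'}(K/2,-K/2)$ is invertible.

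By the Cayley–Hamilton theorem, each $V^{-K}$ is a polynomial in $V$. Hence the vector produced by the left half of the sweep is a finite linear combination of vectors produced by genuine families $\mathcal L$, with coefficients that do not depend on $S'$. The same applies to the right half. The matrix $(c_\pi(\mathcal L,\mathcal R))$ therefore has a non-zero minor of order $2^n$ at $\pi=1-\varepsilon$. By (1), this minor is a rational function of $\pi$, so it has only finitely many zeros. □

## 8 Discussion and conclusion

Proposition 1 and Theorem 1 locate the boundary of exact solvability for consistent polygonal fields on regular tessellations. Unless every function in #P can be computed in polynomial time, the largest orders with efficient general formulae are three for colours, two for edges, and one transect for void probabilities.

The results concern exact or very precise evaluation. Simulation by the dynamic representation gives an additive error $\delta$, with high probability, in time polynomial in the input size and $1/\delta$. The exact values are rationals with a known denominator of polynomial bit length, so Theorem 1 rules out a deterministic algorithm with $\log(1/\delta)$ in place of $1/\delta$, under the same proviso.

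The three directions used for (C4) are also necessary, unless #P has polynomial-size circuits. With two directions and a common activity, the correlation depends only on the order of the points and the numbers of lines between them. A table of polynomially many rational functions of $\pi$ then covers all instances with a given number of lines. In particular, our hardness result does not apply to the homogeneous square lattice.

Finally, the reduction varies the common activity within $\mathcal I$, and we do not prove hardness at any single fixed value. At $\pi=\sqrt2-1$ the node weights satisfy $(1-\pi)^2=2\pi^2$, which is the free-fermion condition of Fan & Wu (1970), and Pfaffian methods should apply. Whether the three problems are hard at every other fixed algebraic activity remains open.

## References

Arak, T. & Surgailis, D. (1989). Markov fields with polygonal realizations. *Probab. Theory Related Fields* **80**, 543–579.

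Cai, J.-Y., Fan, A., Shao, S. & Tang, Z. (2026). New planar algorithms and a full complexity classification of the eight-vertex model. arXiv:2602.11292.

Cai, J.-Y. & Fu, Z. (2017). Complexity classification of the eight-vertex model. arXiv:1702.07938.

Fan, C. & Wu, F. Y. (1970). General lattice model of phase transitions. *Phys. Rev. B* **2**, 723–733.

Impagliazzo, R. & Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* **62**, 367–375.

Kluszczyński, R., Van Lieshout, M. N. M. & Schreiber, T. (2007). Image segmentation by polygonal Markov fields. *Ann. Inst. Statist. Math.* **59**, 465–486.

Lokshtanov, D., Marx, D. & Saurabh, S. (2018). Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms* **14**(2).

Nagle, J. F. (1968). Weak-graph method for obtaining formal series expansions for lattice statistical problems. *J. Math. Phys.* **9**, 1007–1019.

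Schreiber, T. (2008). Non-homogeneous polygonal Markov fields in the plane: graphical representations and geometry of higher order correlations. *J. Stat. Phys.* **132**; arXiv:0802.2115.

Schreiber, T. (2010). Polygonal web representation for higher order correlation functions of consistent polygonal Markov fields in the plane. *J. Stat. Phys.* **140**; arXiv:0905.0208.

Schreiber, T. & Van Lieshout, M. N. M. (2010). Disagreement loop and path creation/annihilation algorithms for binary planar Markov fields with applications to image segmentation. *Scand. J. Statist.* **37**, 264–285. Numbering follows the 2007 preprint.

Suzuki, R., Mitarai, K. & Fujii, K. (2022). Computational power of one- and two-dimensional dual-unitary quantum circuits. *Quantum* **6**, 631.

Vadhan, S. P. (2001). The complexity of counting in sparse, regular, and planar graphs. *SIAM J. Comput.* **31**, 398–427.

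Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.* **8**, 410–421.

Valiant, L. G. (2008). Holographic algorithms. *SIAM J. Comput.* **37**, 1565–1594.

Van Lieshout, M. N. M. (2013). Discrete multi-colour random mosaics with an application to network extraction. *Scand. J. Statist.* **40**; arXiv:1204.2664.
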